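# Sharp thresholds for convergence in networked Lurie systems with unequal decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked Lurie system $\dot x=-Dx+F(x)$ combines a diagonal matrix of decay rates $d_1\le\dots\le d_n$ with a continuously differentiable coupling $F$. Let $\alpha=(d_1+d_2)/2$ and $g=(d_2-d_1)/2$, and assume that $\alpha>0$. The 2-contraction argument of Ofir, Ovseevich and Margaliot shows that bounded solutions converge if the two largest singular values of the Jacobian of $F$ satisfy $\sigma_1^2+\sigma_2^2<2\alpha^2$ everywhere. For every such $D$ and every $n\ge2$, we show that this constant can be raised to $2\alpha^2+g^2$, and no further. We also show that the optimal threshold for the Lipschitz constant of $F$ is $\sqrt{\alpha^2+g^2}$, whereas 2-contraction gives $\alpha$ and the spectral gap condition gives $g$. If $d_1<d_2$ then convergence already fails at either threshold. Hopfield networks with $\tanh$ activations can oscillate arbitrarily close above them.

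## 1 Introduction

Consider the networked system

$$\dot x=-Dx+F(x),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$

where $D=\operatorname{diag}(d_1,\dots,d_n)$, $d_1\le\dots\le d_n$, and $F$ is continuously differentiable. Define

$$\alpha:=\frac{d_1+d_2}{2},\qquad g:=\frac{d_2-d_1}{2}.$$

We assume throughout that $\alpha>0$. The rate $d_1$ may be zero or negative.

Such systems are often multistable, so a natural goal is to show that each bounded solution converges to some equilibrium. Smith (1986) and Li and Muldowney (1995) established this for flows that contract areas, now called 2-contractive. Ofir et al. (2022, Theorem 2) derived a condition for $k$-contraction of (1) with $F(x)=W_1\phi(W_2x)+\bar v$, where $\bar v$ is constant. For $k=2$ it reads

$$\|J_\phi\|^2\sum_{i=1}^2\sigma_i^2(W_1)\sigma_i^2(W_2)<2\alpha^2 . \tag{2}$$

Their proof uses the left-hand side as an upper bound on $\sigma_1^2(J_F)+\sigma_2^2(J_F)$. In particular, a Lipschitz constant $\ell<\alpha$ suffices. Ofir et al. (2023) extended (2), with the same constant, to nonlinear dissipation. Cecilia et al. (2023) gave compound-free conditions for $k$-contraction, and Matveev and Pogromsky (2026) gave necessary and sufficient conditions on compact invariant sets.

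No test for 2-contraction can improve the constant in (2). Indeed, $F(x)=\alpha x$ attains equality, and its flow preserves area in the $(x_1,x_2)$ plane.

A second classical route to convergence is the spectral gap condition $\ell<g$. It yields a one-dimensional inertial manifold and is sharp for that purpose (Miklavčič, 1991; Romanov, 1994). It is also a condition for 1-dominance (Forni and Sepulchre, 2019). To our knowledge, $\max\{\alpha,g\}$ is the best general Lipschitz threshold available so far.

Here, we find the exact thresholds for convergence. The optimal constant in (2) is $2\alpha^2+g^2$, and the optimal Lipschitz threshold is

$$\rho:=\sqrt{\alpha^2+g^2}=\sqrt{(d_1^2+d_2^2)/2}.$$

Explicit examples show that neither can be improved. The main work is to prove that nothing goes wrong earlier, in any dimension, although the flow may expand areas. Our main tool is an inequality that trades the growth of area against the circulation of the vector field.

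We write $|\cdot|$ for the Euclidean norm, $\sigma_1(A)\ge\sigma_2(A)\ge\dots$ for the singular values of $A$, and $\|A\|=\sigma_1(A)$. The first coordinate vector is $e$, and $J_F$ is the Jacobian of $F$. The vector field of (1) is $f$, and its Jacobian is $J=K-D$, where $K:=J_F$. We split the velocity $v=f(x)$ by setting

$$u:=v_1,\qquad w:=|(v_2,\dots,v_n)|.$$

Section 2 collects two tools. Section 3 states the results, and Section 4 proves them. Section 5 treats a Hopfield network and a power system, and Section 6 lists some open questions.

## 2 Preliminaries

### 2.1 Areas

Fix $M\succ0$. In the inner product $a^TMb$, the parallelogram generated by $a,b\in\mathbb R^n$ has area

$$|a\wedge b|_M:=\big((a^TMa)(b^TMb)-(a^TMb)^2\big)^{1/2}.$$

This is the norm of the 2-multiplicative compound of $M^{1/2}[a\ \ b]$. We omit the subscript when $M=I$. If $a,b$ are $M$-orthonormal then

$$|(I+\varepsilon A)a\wedge(I+\varepsilon A)b|_M=1+\varepsilon(a^TMAa+b^TMAb)+O(\varepsilon^2), \tag{3}$$

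uniformly in $a,b$ and in bounded $A$.

The area of a Lipschitz map $X$ from the closed unit disc to $\mathbb R^n$ is $\int|\partial_1X\wedge\partial_2X|_M$. It does not increase when $X$ is composed with a map that is 1-Lipschitz in the $M$-norm, such as the nearest-point projection onto a closed convex set.

### 2.2 From vanishing velocity to convergence

The next fact is known (see Hale and Raugel, 1992). We include a short proof.

**Lemma 1.** *Let $x$ be a bounded solution of a $C^1$ system $\dot x=f(x)$ with $\dot x(t)\to0$. Suppose that at each $\omega$-limit point of $x$ the Jacobian has at most one eigenvalue on the imaginary axis, counting algebraic multiplicity. Then $x$ converges.*

*Proof.* Otherwise the $\omega$-limit set is a compact connected set of equilibria with more than one point. Let $y$ belong to it. Since $y$ is not isolated, there are linear coordinates $(p,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $J(y)=\operatorname{diag}(0,J_1)$, with $J_1$ hyperbolic. Write $f=(f^p,f^z)$.

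Near $y$, the set $\{f^z=0\}$ is a $C^1$ curve $z=\zeta(p)$. By connectedness, the limit set contains an arc of this curve. Move $y$ to an interior point of that arc and choose the coordinates again. The curve now consists of equilibria near $y$, so

$$f^p=o(|z-\zeta(p)|),\qquad f^z=(J_1+o(1))(z-\zeta(p)).$$

Hence $|f^p|\le|f^z|$ near $y$.

Choose a symmetric $Y$ with $YJ_1+J_1^TY\prec0$, and let $h:=(f^z)^TYf^z$. In a small ball $U$ around $y$ we have $\dot h\le-c_1|f|^2$ and $|h|\le c_2|f|^2$, with $c_1,c_2>0$. Thus $\operatorname{sign}(h)|h|^{1/2}$ decreases at a rate of at least $c_1|f|/(2\sqrt{c_2})$.

It follows that a piece $x([t_1,t_2])\subset U$ has length at most a constant times $|\dot x(t_1)|+|\dot x(t_2)|$. Since $\dot x\to0$ and $x$ returns arbitrarily close to $y$, the solution eventually stays in $U$ and has finite length. It therefore converges, a contradiction. ∎

## 3 Main results

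Recall that $n\ge2$, $\alpha>0$, and $F$ is $C^1$.

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^n$ be closed and convex. Suppose that either*

$$\sigma_1^2(J_F(x))+\sigma_2^2(J_F(x))<2\alpha^2+g^2\quad\text{for all }x\in\Omega, \tag{4}$$

*or*

$$\sigma_1^2(J_F(x))<\alpha^2+g^2\quad\text{for all }x\in\Omega. \tag{5}$$

*Then every bounded solution of (1) that stays in $\Omega$ converges to an equilibrium.*

Both constants are optimal for every admissible $D$.

**Theorem 2.** *Fix $D$ with $\alpha>0$.*

*(a) If $g>0$ then there are a matrix $W$ with $\sigma_1^2(W)+\sigma_2^2(W)=2\alpha^2+g^2$ and a smooth map $\phi$ with $\|J_\phi\|\equiv1$ such that $\dot x=-Dx+W\phi(x)$ has a bounded solution that does not converge. The same holds for another pair $W,\phi$ with $\sigma_1^2(W)=\alpha^2+g^2$.*

*(b) For every $g\ge0$ and $\varepsilon>0$ there is a matrix $W$ with $\sigma_1^2(W)+\sigma_2^2(W)<2\alpha^2+g^2+\varepsilon$ such that $\dot x=-Dx+W\tanh(x)$ has a nonconstant periodic solution. The same holds for another $W$ with $\sigma_1^2(W)<\alpha^2+g^2+\varepsilon$.*

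Here $\tanh$ acts entrywise. The left-hand side of (2) bounds that of (4) (Horn and Johnson, 1991, Theorem 3.3.14). Combining the two theorems therefore gives the following.

**Corollary 1.** *Fix $D$ with $\alpha>0$ and $d_1<d_2$, and let $q,\ell\ge0$.*

*(a) All bounded solutions converge, in every network for which the left-hand side of (2) is everywhere at most $q$, if and only if $q<2\alpha^2+g^2$.*

*(b) All bounded solutions converge, for every $C^1$ map $F$ with Lipschitz constant at most $\ell$, if and only if $\ell^2<(d_1^2+d_2^2)/2$.*

**Remark 1.** As a convergence test, (2) has the optimal constant exactly when $d_1=d_2$. When $d_1=0$, the constant rises from $2\alpha^2$ to $3\alpha^2$, and the Lipschitz threshold exceeds $\max\{\alpha,g\}$ by a factor of $\sqrt2$.

**Remark 2.** For $g>0$, neither (4) nor (5) implies the other. The first permits a larger $\sigma_1$ when $\sigma_2$ is small, and the second is less restrictive when $\sigma_1=\sigma_2$. The rates $d_3,\dots,d_n$ affect neither threshold.

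## 4 Proofs of main results

In Sections 4.1–4.5 we fix a bounded solution $x$ in $\Omega$. Let $\mathcal C\subseteq\Omega$ be the closed convex hull of its forward orbit. This set is compact, so the assumed inequality holds on it with a uniform margin. We first show that $\dot x\to0$. Since $\dot x$ is uniformly continuous, it suffices to prove that $\int_0^\infty|v|^2dt<\infty$.

### 4.1 A circulation inequality

The higher-dimensional Bendixson criterion moves a spanning surface of nearly least area along $f$ (Smith, 1986; Li and Muldowney, 1993). We move it along a different field, $Pf$. Its boundary then sweeps out some area, which we compare with the circulation of $Sf$.

**Lemma 2.** *Let $M\succ0$ and $P,S\in\mathbb R^{n\times n}$. Suppose that*

$$a^TMPJa+b^TMPJb+b^TSJa-a^TSJb\le0 \tag{6}$$

*at every point of $\mathcal C$ and for all $M$-orthonormal $a,b$. Then*

$$\sup_{T>0}\int_0^T\big(v^TSv-|Pv\wedge v|_M\big)\,dt<\infty .$$

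*Proof.* Fix $T$. Let $\Gamma$ be the closed curve formed by $x([0,T])$ and the segment from $x(T)$ to $x(0)$, with a fixed Lipschitz parametrization on the unit circle. Let $\mathcal A$ be the infimum of the areas of Lipschitz maps of the disc with boundary values $\Gamma$.

For small $\varepsilon>0$, choose such a map $X$ with area at most $\mathcal A+\varepsilon^2$. After projection, we may assume that $X$ takes values in $\mathcal C$. Where its derivative has rank two, let $a,b$ be an oriented $M$-orthonormal basis of its tangent plane. Let $dA$ be its area element.

By (3), the map $X+\varepsilon Pf(X)$ has area at most

$$\mathcal A+\varepsilon\int(a^TMPJa+b^TMPJb)\,dA+O(\varepsilon^2).$$

The annulus $\Gamma+r\varepsilon Pf(\Gamma)$, $r\in[0,1]$, has area $\varepsilon\oint|Pf\wedge d\Gamma|_M+O(\varepsilon^2)$. The implied constants do not depend on $X$.

Gluing these two maps gives a Lipschitz disc with boundary values $\Gamma$. Its area is at least $\mathcal A$, so

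$$0\le\int(a^TMPJa+b^TMPJb)\,dA+\oint|Pf\wedge d\Gamma|_M+O(\varepsilon).$$

By Stokes' theorem, which extends to Lipschitz discs by mollification,

$$\oint(Sf)^Td\Gamma=\int(b^TSJa-a^TSJb)\,dA .$$

Add these relations, use (6), and let $\varepsilon\to0$ to obtain

$$\oint(Sf)^Td\Gamma\le\oint|Pf\wedge d\Gamma|_M .$$

The closing segment lies in $\mathcal C$, so its contribution to each side is bounded independently of $T$. ∎

For $P=I$ and $S=0$, condition (6) says that the flow does not expand areas. For $P=0$ and $S=I$, it says that $J$ is symmetric, as in a gradient system. We use choices between these extremes.

### 4.2 Condition (4)

Let $\Theta:=2\alpha^2+g^2$, and let $q<\Theta$ be the maximum of $\sigma_1^2(K)+\sigma_2^2(K)$ on $\mathcal C$. Take

$$M=I,\qquad P=\operatorname{diag}(p_1,p_2,\dots,p_2),\qquad S=sI,$$

where $p_1:=\alpha-g/2$, $p_2:=\alpha+g/2$, and $s>g/2$ is defined by $2s^2=g^2/2+\Theta-q$.

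Since $D$ is symmetric, the left-hand side of (6) equals

$$(Pa+sb)^TKa+(Pb-sa)^TKb-a^TPDa-b^TPDb. \tag{7}$$

Put $y:=1-a_1^2-b_1^2\in[0,1]$. Then

$$|Pa+sb|^2+|Pb-sa|^2=(1-y)p_1^2+(1+y)p_2^2+2s^2=2\Theta-q+2\alpha gy,$$

and, as $p_2>0$,

$$a^TPDa+b^TPDb\ge(1-y)p_1d_1+(1+y)p_2d_2=\Theta+3\alpha gy.$$

Also, $|Ka|^2+|Kb|^2\le q$. Bounding each inner product by the mean of the squared norms shows that (7) is at most

$$\tfrac12(2\Theta+2\alpha gy)-\Theta-3\alpha gy=-2\alpha gy\le0.$$

Thus Lemma 2 applies. Since $|Pv\wedge v|=g|u|w\le\frac g2|v|^2$, it gives $(s-g/2)\int_0^\infty|v|^2dt<\infty$.

### 4.3 Condition (5) with $d_1\ge0$

Let $\ell<\rho$ be the maximum of $\|K\|$ on $\mathcal C$, and put

$$c:=\rho^2-d_1^2=d_2^2-\rho^2=2\alpha g.$$

If $g=0$ then (5) implies (4), so assume that $g>0$. If $d_1=0$, add $\varepsilon ee^T$ to $D$ and $\varepsilon ee^Tx$ to $F$. This leaves (1) unchanged and, for small $\varepsilon>0$, preserves (5) on $\mathcal C$. We may therefore assume that $d_1>0$.

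Take

$$P=\operatorname{diag}(d_1,d_2,\dots,d_2),\qquad M=P^{-1},\qquad S=s\,ee^T,\qquad s:=\frac{2g}{\sqrt{d_1d_2}}.$$

The left-hand side of (6) is unchanged by rotating the pair $a,b$ in its plane, so we may assume that $b_1=0$. Then $|b|^2=d_2$ and $a^Tb=0$. Write $a_1=\gamma\sqrt{d_1}$, where $|\gamma|\le1$. We have

$$A:=|a|^2=d_2-2g\gamma^2$$

and

$$a^TDa+b^TDb\ge\Sigma:=2d_2^2-4\alpha g\gamma^2\ge2\rho^2 .$$

The left-hand side of (6) is

$$z_1^TK\frac a{|a|}+z_2^TK\frac b{|b|}-a^TDa-b^TDb,$$

where $z_1:=|a|a$ and $z_2:=\sqrt{d_2}\,b-2g\gamma e$. With $Z:=[z_1\ \ z_2]$, the first two terms sum to at most $\rho(\sigma_1(Z)+\sigma_2(Z))$. Direct calculation gives

$$|z_1|^2=A^2,\qquad |z_2|^2=d_2^2+4g^2\gamma^2,$$

$$|z_1\wedge z_2|^2=Ad_2\big(Ad_2+4g^2\gamma^2(1-\gamma^2)\big).$$

By the arithmetic–geometric mean inequality,

$$\begin{aligned}(\sigma_1(Z)+\sigma_2(Z))^2&=|z_1|^2+|z_2|^2+2|z_1\wedge z_2|\\&\le(A+d_2)^2+8g^2\gamma^2-4g^2\gamma^4=2\Sigma.\end{aligned}$$

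Hence the left-hand side of (6) is at most $\rho\sqrt{2\Sigma}-\Sigma\le0$.

For these matrices,

$$v^TSv-|Pv\wedge v|_M=s(u^2-|u|w)\ge\tfrac s2(u^2-w^2).$$

Lemma 2 thus bounds $\int_0^T(u^2-w^2)dt$ from above, uniformly in $T$. On the other hand, $\dot v=Kv-Dv$ gives

$$\frac d{dt}v^TDv\le|Kv|^2-|Dv|^2\le c(u^2-w^2)-(\rho^2-\ell^2)|v|^2 .$$

Since $v^TDv$ is bounded, integration yields $\int_0^\infty|v|^2dt<\infty$.

### 4.4 Condition (5) with $d_1<0$

The matrix $P^{-1}$ used above is now indefinite, so we cannot minimize area. Instead, we map the solution to a half-plane in which it crosses a family of curves in one direction only. Comparing the forward and backward parts of an orbit in this way is reminiscent of Filippov's method for Liénard equations.

Keep $\ell$ and $c$ as in Section 4.3, and put

$$\beta:=-d_1,\qquad d:=d_2,\qquad R:=\sqrt{d/\beta}.$$

Then $0<\beta<d$, $R>1$, and $c=(d^2-\beta^2)/2$. Regard $u$, $w$ and

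$$\chi:=cx_1+\beta u$$

as functions on $\mathcal C$.

**Lemma 3.** *There is a Lipschitz function $G:\mathbb R\to\mathbb R$ such that $|u-G(\chi)|\le w$ on $\mathcal C$.*

*Proof.* For $x,x'\in\mathcal C$, let $\xi:=x-x'$ and $\zeta:=f(x)-f(x')$. Primes denote values at $x'$. By convexity of $\mathcal C$,

$$\sum_{j=1}^n\big(\rho^2\xi_j^2-(\zeta_j+d_j\xi_j)^2\big)\ge0.$$

The first summand equals $\big((c\xi_1+\beta\zeta_1)^2-\rho^2\zeta_1^2\big)/c$. For $j\ge2$, maximizing over $\xi_j$ bounds the $j$th summand by $\rho^2\zeta_j^2/(d_j^2-\rho^2)\le\rho^2\zeta_j^2/c$. Therefore

$$|u-u'|\le w+w'+|\chi-\chi'|/\rho. \tag{8}$$

As in McShane's extension formula, define

$$G(\tau):=\max_{\mathcal C}\{u-w-|\chi-\tau|/\rho\}.$$

This function is Lipschitz. Its definition gives $G(\chi')\ge u'-w'$, and (8) gives $G(\chi')\le u'+w'$. ∎

Define

$$E:=\begin{cases}\sqrt{(d-\beta)(dw^2-\beta u^2)},&|u|\le w,\\ dw-\beta|u|,&w\le|u|\le Rw,\\ \beta(R-1)|u|,&Rw\le|u|.\end{cases}$$

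The formulas agree on the common boundaries. The function $E$ is Lipschitz in $(u,w)$, and it is positive when $v\ne0$. Define also the odd, nondecreasing, Lipschitz function

$$m(y):=\operatorname{sign}(y)\min\Big\{R-1,\ \frac{(d-\beta)|y|}{1+\beta|y|}\Big\}.$$

**Lemma 4.** *There is $\delta>0$ such that every nonconstant solution in $\mathcal C$ satisfies*

$$\dot E\le m\big(G(\chi)/E\big)\,\dot\chi-\delta|v|\quad\text{for almost all }t. \tag{9}$$

*Proof.* Put $\mu:=m(G(\chi)/E)$. At almost every time, $\dot E$ is the derivative of any formula for $E$ that is valid at that time. We treat $u\ge0$. For $u<0$, the same calculation applies to $-u$, $-\chi$ and $-\mu$. By Lemma 3,

$$m\big((u-w)/E\big)\le\mu\le R-1. \tag{10}$$

*Case 1: $u\ge Rw$.* Here $(u-w)/E\ge1/(\beta R)$ and $m(1/(\beta R))=R-1$, so $\mu=R-1$. Since $\dot\chi=cu+\beta\dot u$,

$$\dot E-\mu\dot\chi=-(R-1)cu\le-(R-1)c|v|/\sqrt2 .$$

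In the remaining cases $w>0$, and

$$\dot u=\beta u+(Kv)_1,\qquad \dot w\le-dw+|((Kv)_2,\dots,(Kv)_n)|.$$

Write $E_u,E_w$ for the partial derivatives of the relevant formula. In both cases $E_w\ge\sqrt{d(d-\beta)}$. The Cauchy–Schwarz inequality gives

$$\dot E-\mu\dot\chi\le\Psi-(\rho-\ell)E_w|v|,$$

where

$$\Psi:=\rho|v|\sqrt{(E_u-\mu\beta)^2+E_w^2}+\beta uE_u-dwE_w-\mu\rho^2u .$$

It suffices to show that $\Psi\le0$.

*Case 2: $w\le u\le Rw$.* Let $r:=u/w$ and $\lambda:=1+\mu$. The left-hand side of (10) equals $r-1$, so $1\le r\le\lambda\le R$. Moreover,

$$\Psi/w=\psi(r,\lambda):=\rho\sqrt{(\beta^2\lambda^2+d^2)(r^2+1)}-\rho^2\lambda r+cr-d^2 .$$

The function $\psi$ is convex in each variable separately. It is therefore enough to check the diagonal $\lambda=r$ and the corner $(1,R)$. On the diagonal,

$$\psi(r,r)\le\tfrac12\big(\beta^2r^2+d^2+\rho^2(r^2+1)\big)-\rho^2r^2+cr-d^2=-\tfrac c2(r-1)^2 .$$

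The inequality $\psi(1,R)\le0$ is equivalent to

$$4R^2(1+R^2)\le(1+R^4)(1+R)^2.$$

This follows from $(1+R)^2\ge4R$ and $1+R^4\ge R+R^3$.

*Case 3: $0\le u\le w$.* Let $\eta:=E/(d-\beta)$ and $\nu:=\mu\eta$. Then

$$\eta^2=u^2+\frac d{d-\beta}(w^2-u^2)\ge w^2,\qquad (E_u,E_w)=\frac{(-\beta u,\,dw)}{\eta}.$$

Applying the arithmetic–geometric mean inequality to the first term of $\eta\Psi$ gives

$$2\eta\Psi\le Q(\nu):=\beta^2\nu^2-2cu\nu-c(w^2-u^2).$$

Put $h:=w-u$ and $\nu_0:=hE/(E+\beta h)$. By (10), $\nu\in[-\nu_0,(R-1)\eta]$. Since $Q$ is convex, we only need to check the endpoints.

At the left endpoint,

$$Q(-\nu_0)=\frac{h^2}{(E+\beta h)^2}\Big(\beta^2E^2-c(E+\beta h)(E+\beta h+2\beta u)\Big).$$

As $E\ge(d-\beta)w$,

$$(E+\beta h)(E+\beta h+2\beta u)\ge d^2w^2-\beta^2u^2\ge\frac{dE^2}{d-\beta}.$$

Since $cd/(d-\beta)=d(d+\beta)/2\ge\beta^2$, we obtain $Q(-\nu_0)\le0$.

At the right endpoint, note that $\beta(R-1)=\sqrt{\beta d}-\beta\le(d-\beta)/2$. This implies

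$$\beta^2(R-1)\le c,\qquad \beta^2(R-1)^2\frac d{d-\beta}\le c .$$

Together with $u\le\eta$ and the formula for $\eta^2$, these give

$$\beta^2(R-1)^2\eta^2\le c(R-1)\eta u+c(w^2-u^2).$$

Hence $Q((R-1)\eta)\le0$. ∎

We now show that $\dot x\to0$. Suppose instead that $x$ has an $\omega$-limit point $y$ with $f(y)\ne0$. The scalar equation

$$\varphi'(\tau)=m\big(G(\tau)/\varphi(\tau)\big),\qquad\varphi>0,$$

has a bounded, locally Lipschitz right-hand side. Let $\varphi$ be its maximal solution with $\varphi(\chi(y))=E(y)$. It tends to zero at any finite endpoint of its interval of existence, so we may extend it by zero to a Lipschitz function on $\mathbb R$. Put $B:=E-\varphi(\chi)$.

If $B$ vanishes at some time along a nonconstant solution, then $\varphi(\chi)=E>0$ at that time. By (9) and continuity, $\dot B<0$ at almost all nearby times. So $B$ is strictly decreasing near each of its zeros, and once negative it stays negative.

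The solution through $y$ lies in the $\omega$-limit set of $x$. Since $B(y)=0$, the function $B$ takes both signs on that solution. Hence $B(x(t))$ takes both signs at arbitrarily large times, a contradiction.

### 4.5 Completion of the proof of Theorem 1

We have shown that under (4) or (5) every bounded solution in $\Omega$ satisfies $\dot x\to0$. It remains to check the spectral assumption of Lemma 1.

Suppose that for some $y\in\Omega$ the matrix $K(y)-D$ has at least two eigenvalues on the imaginary axis. Then it has a nonzero imaginary pair, or zero is a multiple eigenvalue. In the second case it is nilpotent on an invariant plane, and an arbitrarily small perturbation creates a nonzero imaginary pair.

In either case, some constant matrix $K'$ satisfies the same strict inequality as $K(y)$, and $\dot x=(K'-D)x$ has a nonconstant periodic solution. This contradicts what we have just proved, applied to $F(x)=K'x$ on $\mathbb R^n$. Lemma 1 now gives convergence. ∎

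### 4.6 Proof of Theorem 2

It suffices to take $n=2$. For larger $n$, pad $W$ with zeros and extend $\phi$ by the identity, so that the $(x_1,x_2)$ plane is invariant.

Define

$$N:=g\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad W(\theta):=D+\theta N .$$

Then $N^2=0$, and

$$W(\tfrac12)=\begin{bmatrix}\alpha-g/2&-g/2\\g/2&\alpha+g/2\end{bmatrix},\qquad W(1)=\begin{bmatrix}\alpha&-g\\g&\alpha\end{bmatrix}.$$

The first matrix has $\sigma_1^2+\sigma_2^2=2\alpha^2+g^2$, and the second has $\sigma_1^2=\alpha^2+g^2$. Fix $\theta\in\{1/2,1\}$.

*(a)* Let $W=W(\theta)$. Choose a unit vector $b$ close to $(1,-1)^T/\sqrt2$ with $b_1+b_2>0$. Since $\alpha,g>0$, both

$$k_1:=b^TWb,\qquad k_2:=\theta b^TNWb=\theta g(b_1+b_2)(d_1b_1-d_2b_2)$$

are positive. Put $\kappa:=\min\{1,k_2/k_1^2\}$. Let $\psi$ be a smooth odd function that vanishes on $[-1,1]$ and satisfies $0<\psi'\le\kappa$ elsewhere. Define

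$$\phi(x):=x-b\,\psi(b^Tx).$$

Then $J_\phi=I-\psi'bb^T$ has norm one.

Since $b_1+b_2\ne0$, the functions $y:=b^Tx$ and $z:=\theta b^TNx$ are linear coordinates. They transform the system into the Liénard system

$$\dot y=z-k_1\psi(y),\qquad\dot z=-k_2\psi(y). \tag{11}$$

The proper function $z^2/2+k_2\int_0^y\psi$ has derivative $-k_1k_2\psi^2\le0$, so all solutions are bounded. The equilibria form the segment $[-1,1]\times\{0\}$.

We claim that no nonconstant solution of (11) converges. Suppose that one converges to $(y^*,0)$. By symmetry, we may assume that $y^*\in[0,1]$. For large $t$ we have $\psi(y)\ge0$, so $z$ is nonincreasing and hence nonnegative.

The function $k_1z-k_2(y-y^*)$ then has derivative $-k_2z\le0$ and limit zero, so it is also nonnegative. Consequently,

$$k_1\psi(y)\le k_1\kappa\max\{y-y^*,0\}\le\frac{\kappa k_1^2}{k_2}z\le z .$$

Thus $\dot y\ge0$, and so $y\le y^*\le1$ for large $t$. Then $\psi(y)=0$, and $z$ is constant and equal to zero. The solution has reached an equilibrium in finite time, contradicting uniqueness.

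*(b)* For $\varepsilon'>0$ and real $\mu$, take

$$W=W(\theta)+\begin{bmatrix}\mu&-\varepsilon'\\\varepsilon'&\mu\end{bmatrix}.$$

The origin is an equilibrium of $\dot x=-Dx+W\tanh(x)$, with eigenvalues

$$\mu\pm i\sqrt{(\theta g+\varepsilon')^2-\theta^2g^2}.$$

We use the Hopf bifurcation theorem (Marsden and McCracken, 1976) in the following form. If a non-real pair of eigenvalues at an equilibrium of a smooth planar family crosses the imaginary axis transversally, then nonconstant periodic solutions exist for parameters arbitrarily close to the crossing value. Here the crossing is at $\mu=0$. Taking $\varepsilon'$ and then $|\mu|$ small makes $W$ as close to $W(\theta)$ as required. ∎

**Remark 3.** System (11) describes a particle that slides without friction between two inelastic walls. It loses energy at every bounce, but it keeps crossing the whole interval.

## 5 Applications

### 5.1 Hopfield networks

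If $d_1>0$ then all solutions of $\dot x=-Dx+W\tanh(x)+\bar v$ are bounded, and $\sigma_i(J_F)\le\sigma_i(W)$. Theorem 1 yields the following.

**Corollary 2.** *Let $d_1>0$. If $\|W\|^2<\alpha^2+g^2$, or $\sigma_1^2(W)+\sigma_2^2(W)<2\alpha^2+g^2$, then every solution of this network converges.*

**Example 1.** Let $d_1=1$ and $d_2=7$. The spectral gap condition allows $\|W\|<3$, and 2-contraction allows $\|W\|<4$. Corollary 2 allows $\|W\|<5$, and by Theorem 2(b) the number 5 cannot be increased.

For instance, take $n=2$, $\bar v=0$, and

$$W=\begin{bmatrix}4.5&-2\\2&4.5\end{bmatrix}.$$

Then $\|W\|^2=24.25$, so all solutions converge. The Jacobian at the equilibrium $x=0$ has trace $1$, so the network is not 2-contractive in any norm.

### 5.2 A power system

The 2-bus model studied by Ofir et al. (2022) is

$$\begin{aligned}M_1\dot\omega_1&=p_1-R_1\omega_1-a\sin(\delta+\varphi),\\ M_2\dot\omega_2&=p_2-R_2\omega_2+a\sin(\delta-\varphi),\\ \dot\delta&=\omega_2-\omega_1,\end{aligned}$$

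with constant parameters and $M_i,R_i,a>0$. Put $q:=a\sqrt{1+|\cos2\varphi|}/\min_iM_i$.

**Corollary 3.** *If $2\sqrt2\,q<\min_i(R_i/M_i)^2$ then every bounded solution of this model converges.*

*Proof.* Use the state $(\lambda\delta,\omega_1,\omega_2)$, with $\lambda>0$. The two smallest decay rates are $d_1=0$ and $d_2=\min_iR_i/M_i$. The Jacobian of the remaining terms has norm at most $\max\{\sqrt2\lambda,q/\lambda\}$. Choosing $\lambda^2=q/\sqrt2$ gives $\|J_F\|^2\le\sqrt2q<d_2^2/2$, which is (5). ∎

With the same scaling, the bound $\|J_F\|<\max\{\alpha,g\}$ admits only half as large a coupling $a$.

## 6 Conclusion

For $C^1$ networks with $d_1+d_2>0$, we determined how far the convergence test (2) can be improved. Its constant is optimal for 2-contraction, but for convergence it can be raised by exactly $(d_2-d_1)^2/4$. The corresponding Lipschitz threshold is the root mean square of the two smallest decay rates. These are worst-case thresholds, and a particular network may converge beyond them.

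Two questions remain. Our proofs use $\alpha>0$, and we have not determined the thresholds when $\alpha\le0$. Also, Lemma 2 does not depend on the form of (1). It would be useful to turn (6) into a Riccati-type test for general Lurie systems, with $P$ and $S$ as multipliers.

## References

A. Cecilia, S. Zoboli, D. Astolfi, U. Serres, and V. Andrieu. Generalized Lyapunov conditions for $k$-contraction: analysis and feedback design. arXiv:2311.18388, 2023.

F. Forni and R. Sepulchre. Differential dissipativity theory for dominance analysis. *IEEE Trans. Automat. Control*, 64(6):2340–2351, 2019.

J. K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.*, 43:63–124, 1992.

R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

M. Y. Li and J. S. Muldowney. On Bendixson's criterion. *J. Differential Equations*, 106:27–39, 1993.

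M. Y. Li and J. S. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.*, 25(1):365–378, 1995.

J. E. Marsden and M. McCracken. *The Hopf Bifurcation and Its Applications*. Springer, 1976.

A. Matveev and A. Pogromsky. Contraction theory: Hausdorff–Riemann measures as set-based Lyapunov functions. arXiv:2603.02797, 2026.

M. Miklavčič. A sharp condition for existence of an inertial manifold. *J. Dynam. Differential Equations*, 3:437–456, 1991.

R. Ofir, A. Ovseevich, and M. Margaliot. Contraction and $k$-contraction in Lurie systems with applications to networked systems. arXiv:2212.13440, 2022.

R. Ofir, J.-J. Slotine, and M. Margaliot. $k$-contraction in a generalized Lurie system. arXiv:2309.07514, 2023.

A. V. Romanov. Sharp estimates of the dimension of inertial manifolds for nonlinear parabolic equations. *Russian Acad. Sci. Izv. Math.*, 43:31–47, 1994.

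R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A*, 104:235–259, 1986.
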